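# An Approximation Scheme for Uncapacitated Facility Location with Sequential Demand Learning in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who can buy noisy observations of demand must decide whom to sample next, when to stop, and where to build. The Bayes-optimal policy solves a dynamic program with exponentially many states and terminal decisions. We study this problem for independent customers, each with an arbitrary finite-state sampling process. For uncapacitated facility location without a cardinality constraint, in the plane or any metric of bounded doubling dimension, we construct in polynomial time a policy whose expected cost is within a factor $1+\varepsilon$ of the fully adaptive optimum. Opening costs, sampling costs, and shortage penalties may vary without restriction on their ratios. With capacity allotments, a cardinality constraint, and nonmetric costs, we obtain an additive approximation scheme for any fixed number of candidate sites. Both results rest on a reduction to learning problems with a bounded number of customers. The degree of the polynomial is independent of $\varepsilon$, but its leading constant is of tower type.

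**Keywords:** Facility location, Demand learning, Sequential sampling, Stochastic dynamic programming, Approximation schemes

## 1. Introduction

Facilities are usually built before demand is known, and surveys or pilot studies can improve the choice at a price. Abtahi, Rahimian, and Khademi (2026) ask how location and learning should be planned together. In their model, sampling effort shrinks the variance of each normal demand around a fixed mean, and effort and locations are chosen simultaneously. Under a stability assumption, their algorithms converge to local minimizers. They leave open learning that also updates the means, as well as other demand distributions.

Once observations can move the means, their value lies in changing later decisions. A favorable survey may justify a facility. That facility may make further surveys nearby pointless, whereas an unfavorable survey may make them essential. The planner must therefore interleave sequential experiments on many customers and then solve a location problem whose data depend on all the outcomes.

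This paper shows that in low-dimensional metrics the uncapacitated version of this problem can be approximated to any fixed accuracy in polynomial time, as is the case when demand is known.

### 1.1 Contributions

We keep the cost structure of Abtahi et al. (2026) and replace their variance-reduction mechanism with Bayesian sequential sampling. Customers are independent, demands are nonnegative, and each sampling process has finitely many states (Assumption 1).

First, we give an efficient polynomial-time approximation scheme for doubling metrics, with no capacities and no limit on the number of facilities (Theorem 1). The benchmark is the optimal policy that may switch among customers and return to them at will. The numbers of sites, customers, and samples are all part of the input.

Second, we treat the full cost structure, including capacity allotments and the cardinality constraint. For a fixed number of sites, the error is at most $\varepsilon$ times the expected cost of serving no demand (Theorem 2).

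Both results use a theorem about sequential learning in general. When there are boundedly many terminal decisions, any number of independent sampling processes can be replaced, at a small additive loss, by a bounded number of bounded-size processes (Theorem 3).

Simpler policies cannot achieve these guarantees. Fixing sample sizes in advance can lose an unbounded factor, and sampling customers without coordination can lose a constant factor (Proposition 1). Our constants are far too large for direct use, and we report no numerical experiments.

### 1.2 Organization

Section 2 reviews related work. Section 3 gives the model and the main theorems. Section 4 treats a fixed number of terminal decisions. Section 5 presents the algorithm for doubling metrics, and Section 6 concludes. The Electronic Companion (EC) contains the proofs deferred from Section 5.

**Notation.** We write $u(S)=\sum_{i\in S}u_i$ and $c(v,S)=\min_{i\in S}c(v,i)$, with $c(v,\emptyset)=\infty$. The closed ball of radius $r$ around $v$ is $B(v,r)$. Sums over $j\in B(v,r)$ range over customers, and sums over $j\ne j'$ range over ordered pairs. The symbol $O(\cdot)$ hides absolute constants.

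## 2. Related Work

Our study draws on two literatures: models of demand learning in facility location, and approximation algorithms for stochastic and geometric problems.

### 2.1 Demand Learning in Facility Location

Artstein and Wets (1993) formalize information acquisition in stochastic programs through sensors. The model closest to ours is that of Ma et al. (2024). Their planner chooses a set of customers to probe, observes the results, and then builds facilities. They allow correlated signals and solve the problem by branch-and-bound with sampling. Their probes are chosen in one batch, while ours are sequential.

Guha and Munagala (2012) obtain constant-factor guarantees for clustering with exact probes of uncertain point locations, allowing a constant-factor increase in the probing budget. Singla (2018) gives a $1.861$-approximation for facility location when opening costs are learned at a price. Gupta et al. (2019) and Chawla et al. (2024) extend this approach to multistep inspection. To our knowledge, no approximation scheme was known for facility location with costly demand learning.

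### 2.2 Approximation Schemes

With known demand, approximation schemes exist in the plane (Arora et al. 1998) and in doubling metrics (Cohen-Addad et al. 2021). Their dynamic programs condition on the location of open facilities around a region. In our problem those locations are random, and they both depend on and influence the sampling inside the region.

On the stochastic side, Fu et al. (2018) give a scheme for dynamic programs in which each item is used at most once and a system value with boundedly many levels never decreases. They build on Bhalgat et al. (2011) and Li and Yuan (2013); see also Segev and Singla (2021) and Beyhaghi et al. (2026). Here customers can be revisited, estimates move in both directions, and the terminal decision is combinatorial.

Several of our tools have earlier sources. Signatures and Poisson approximation appear in Li and Yuan (2013), and our recursive types resemble the nested distributions of Pflug and Pichler (2012). Our radii adapt those of Mettu and Plaxton (2003). Splitting a deterministic location problem into pieces of bounded cost appears in Czumaj et al. (2013). Combining a base solution with purchases for individual customers appears in Garg et al. (2008). The random partition uses the ball carving of Călinescu et al. (2005). We prove the versions that we need.

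## 3. Problem Statement and Formulation

### 3.1 Facility Location under Known Demand

Let $\mathcal I$ be the set of sites and $\mathcal J$ the set of customers. Site $i$ costs $u_i>0$ to open, and at most $p$ sites may be opened. Site $i$ can supply up to $D_{ij}\in[0,\infty]$ units to customer $j$ at unit cost $c_{ij}\ge0$. Unmet demand costs $c_{0j}>0$ per unit. If $S$ is open and the demand is $\xi_j$, the recourse cost is
$$R_j(S,\xi_j)=\min\Big\{\sum_{i\in S}c_{ij}y_i+c_{0j}\Big(\xi_j-\sum_{i\in S}y_i\Big):\ 0\le y_i\le D_{ij},\ \sum_{i\in S}y_i\le\xi_j\Big\}.$$

### 3.2 Facility Location with Sequential Demand Learning

**Assumption 1 (Sampling Processes).** Each customer has a nonnegative demand with finite mean and one sequence of signals. These are independent across customers. The information about customer $j$ is described by a finite acyclic Markov chain, listed in the input, with initial state $s_j^0$ and transition matrix $P$. The state determines the posterior law of $\xi_j$. In a nonterminal state $s$, the next signal costs $d(s)\ge0$.

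For example, a survey with up to $b$ conditionally independent, identically distributed yes/no answers has $O(b^2)$ states under any prior.

Let $m(s)$ be the posterior mean demand and $R_j(S,s)$ the posterior expected recourse cost. We assume that these numbers are available. By the tower property, both are martingales along the chain. When all $D_{ij}=\infty$,
$$R_j(S,s)=m(s)\,\ell_j(c(j,S)),\qquad \ell_j(r):=\min\{r,c_{0j}\}.$$

A *policy* repeatedly chooses a customer and *moves* it, that is, buys its next signal. It may use everything observed so far and may randomize. Eventually it stops and opens a set $S$ with $|S|\le p$. Let $L_j$ be the amount spent on customer $j$ and $s_j$ that customer's final state. The problem is
$$\mathrm{OPT}=\min_{\text{policies}}\ \mathbb E\Big[\sum_jL_j+u(S)+\sum_jR_j(S,s_j)\Big].\tag{1}$$

### 3.3 Main Theorems

A metric has *doubling dimension* at most $\kappa$ if every ball can be covered by $2^\kappa$ balls of half the radius. Distinct points may be at distance zero. Subsets of the plane have bounded doubling dimension.

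Running time means the expected number of operations needed to construct and execute a policy. Arithmetic, exponentials, logarithms, and uniform random draws count as unit operations. Below, $N$ is the input length, $f$ is a computable function, and $\mathrm{poly}$ has absolute degree.

**Theorem 1 (Doubling Metrics).** *Suppose that Assumption 1 holds, all $D_{ij}=\infty$, $p=|\mathcal I|$, and the $c_{ij}$ are distances in a metric on $\mathcal I\cup\mathcal J$ of doubling dimension at most $\kappa$. For every $\varepsilon>0$, there is a randomized policy with expected cost at most $(1+\varepsilon)\mathrm{OPT}$ and running time $f(\varepsilon,\kappa)\,\mathrm{poly}(N)$.*

**Theorem 2 (Fixed Number of Sites).** *Suppose that Assumption 1 holds, with arbitrary $c_{ij}$, $D_{ij}$, and $p$. For every $\varepsilon>0$, there is a randomized policy with expected cost at most $\mathrm{OPT}+\varepsilon\sum_jc_{0j}\mathbb E[\xi_j]$ and running time $f(\varepsilon,|\mathcal I|)\,\mathrm{poly}(N)$.*

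### 3.4 Structural Properties

We first show that near-optimal policies must adapt both within and across customers.

**Proposition 1 (Need for Adaptivity).** *Consider the setting of Theorem 1 with one site.*

*(i) Policies that fix sample sizes in advance can lose an arbitrarily large factor.*

*(ii) Policies that sample each customer using only its own signals can lose a factor approaching $1/(1-e^{-2})$.*

*In both cases the opening decision may use all observations.*

*Proof.* Let $u_1=1$, $c_{1j}=0$, and $c_{0j}=1$.

(i) Let $q=2^{-b}$. One customer has demand $1/q$ with probability $q$, and zero otherwise. Each of $b$ signals costs $q$ and independently reveals the demand with probability $1/2$; otherwise it reveals nothing. Sampling until the demand is revealed or the signals run out gives total cost at most $4q$. A fixed size $n$ costs at least $nq+2^{-n}\ge bq$.

(ii) Each of $n$ customers has demand $n$ with probability $1/n$, and zero otherwise. One signal reveals it at cost $1/(en)$. If any customer is unsampled, the terminal cost is $1$. Sampling everyone costs $1/e+1-(1-1/n)^n\ge1$ in total. Stopping at the first positive demand costs $(1+1/e)(1-(1-1/n)^n)\to1-e^{-2}$. ∎

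Call a function $h\ge0$ on one customer's states *excessive* if $Ph\le h$ at all nonterminal states. Minima of excessive functions are excessive. Let $\mathcal Th$ be the optimal stopping value with terminal cost $h$. Thus $\mathcal Th=h$ at terminal states, and
$$\mathcal Th=\min\{h,\ d+P\mathcal Th\}$$
elsewhere. It is computed by backward induction and is monotone in $h$.

**Lemma 1 (Excessive Functions).** *Let $h,h'$ be excessive, and consider any policy.*

*(i) $\mathbb E\,h(s_j)\le h(s_j^0)$. For $j\ne j'$, $\mathbb E[h(s_j)h'(s_{j'})]\le h(s_j^0)h'(s_{j'}^0)$.*

*(ii) $\mathcal Th$ is excessive, and $\mathcal Th(s_j^0)\le\mathbb E[L_j+\mathcal Th(s_j)]$.*

*(iii) On a single chain, $\mathcal T(\alpha h+h')\le\alpha\mathcal Th+h'$ for $\alpha\ge1$.*

*Proof.* Each move changes only one factor of the product, so both processes in (i) are supermartingales. For (ii), we have $P\mathcal Th\le Ph\le h$ and $P\mathcal Th\le d+P\mathcal Th$, so $P\mathcal Th\le\mathcal Th$. Moreover, spending on $j$ plus $\mathcal Th$ is a submartingale. For (iii), use the stopping rule that is optimal for $h$. ∎

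We also use the following inequality. For nonnegative numbers $y_j$ with sum $\Sigma$,
$$\Sigma\,\big(\Sigma-\max_jy_j\big)\le\sum_{j\ne j'}y_jy_{j'}.\tag{2}$$

## 4. Learning with a Fixed Number of Alternatives

### 4.1 Main Theorem

A *learning problem* consists of independent finite acyclic chains with move costs $d\ge0$, and a finite set $\mathcal X$ of alternatives. Stopping and choosing $x$ costs $u(x)+\sum_jR(x,s_j)$. We require that:

- $u\ge0$, and $u(x_0)=0$ for some $x_0\in\mathcal X$;
- each $R(x,\cdot)$ is excessive and is at most a given excessive function $w$, called the *mass*.

Let $V$ be the optimal expected cost and $W=\sum_jw(s_j^0)$. Choosing $x_0$ at once shows that $V\le W$.

**Theorem 3 (Additive Approximation).** *For every learning problem and $\delta\in(0,1/2]$, there is a policy with expected cost at most $V+12\delta W$ and running time $f(\delta,|\mathcal X|)\,\mathrm{poly}(N)$.*

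Theorem 2 follows by taking $\mathcal X=\{S:|S|\le p\}$, $x_0=\emptyset$, and $w=c_{0j}m$.

### 4.2 Proofs

We shorten the chains, bound the masses, round the states to boundedly many types, and finally reduce the number of customers. To *simulate* a customer means to feed a policy with privately generated states, at no cost, while the real customer stays where it is.

Let $T=\lceil\delta^{-2}\rceil$. Put $q(s)=\min\{1,d(s)/(\delta w(s))\}$, with $q(s)=1$ if $s$ is terminal or $w(s)=0$. Whenever a chain arrives at $s$, declare a *checkpoint* independently with probability $q(s)$.

The *staged problem* has states $(t,s)$ with $0\le t\le T$. One move runs the chain to its next checkpoint, increases $t$ by one, and is charged the expected cost of that run. States with $t=T$ are terminal. By optional stopping, $R(x,\cdot)$ and $w$ remain excessive. The construction takes polynomial time and does not involve $\mathcal X$.

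**Lemma 2 (Bounded Number of Stages).** *Every staged policy can be executed in the original problem at the same expected cost. The staged value is at most $V+2\delta W$.*

*Proof.* The first claim is immediate. For the second, note that at nonterminal states
$$(1-q)d\le\delta qw\le d.\tag{3}$$
Follow an optimal original policy $\pi$, which does not see the checkpoint coins. When $\pi$ begins a stage, buy the whole stage. Draw its intermediate states from their conditional law, and show them to $\pi$ as requested. Beyond checkpoint $T$, simulate the customer. Choose the same alternative as $\pi$.

Let $e(s)$ be the expected cost from arrival at $s$ until a checkpoint is declared. Then $e=(1-q)(d+Pe)$, so (3) and backward induction give $e\le\delta w$. The unused parts of the customers' last stages therefore cost at most $\delta W$ in expectation. They do not raise the expected terminal cost, because $R(x,\cdot)$ is excessive.

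It remains to bound the terminal cost of the simulated customers. Let
$$\mu_t=\sum_j\mathbb E\big[w(\text{checkpoint }t\text{ of }j);\ \pi\text{ moves }j\text{ from that checkpoint}\big].$$
That cost is at most $\mu_T$. Excessiveness gives $\mu_1\ge\mu_2\ge\cdots$. Since the coins are independent of $\pi$, inequality (3) gives $\sum_t\mu_t\le\mathbb E\sum_jL_j/\delta\le W/\delta$. Hence $\mu_T\le W/(\delta T)\le\delta W$. ∎

From now on the problem is staged and scaled so that $W=1$; the case $W=0$ is trivial. Add a terminal *null state* with $w=R=0$. Only $w$ needs to remain excessive in what follows.

**Lemma 3 (Bounded Masses).** *The problem can be modified so that $w\le1/\delta$ and $d\le2w$. Policies transfer in either direction with an additional expected cost of at most $\delta$.*

*Proof.* First make every state with $d(s)>w(s)$ terminal. Nothing is lost: simulating the customer from $s$ saves at least $d(s)$ and leaves a terminal cost of at most $w(s)$.

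Let $\beta=\mathcal T\min_x\{u(x)+R(x,\cdot)\}$, so that $\beta\le w$. Call $s'$ *huge* if $w(s')>1/\delta$. No initial state is huge. Redirect each transition from $s$ into a huge state $s'$ to the null state, and add $P(s,s')\beta(s')$ to $d(s)$. This is equivalent to charging $\beta(s')$ when the transition occurs, and it gives $d\le2w$.

To transfer a policy, follow it until some customer first makes a transition into a huge state $s'$. Let $\Omega$ be the total mass of the other customers at that time, with $\Omega=0$ if this never happens. By Lemma 1(i), applied at that time,
$$\mathbb E\,\Omega\le\delta\,\mathbb E\sum_{j\ne j'}w(s_j)w(s_{j'})\le\delta.$$
In the modified problem, now stop and choose $x_0$. In the original problem, now solve the huge customer's problem alone. In either case the conditional expected cost from the transition onward is at most $\beta(s')+\Omega$. For the policy being imitated it is at least $\beta(s')$. ∎

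**Types.** For $\eta\in(0,\delta]$, set $\gamma=\delta^2\eta/(T+1)$ and $H_{T+1}=1$. Define
$$H_t=\Big\lceil4\big(1+2H_{t+1}/(\gamma\eta)\big)^{1+|\mathcal X|+H_{t+1}}\Big\rceil,\qquad H=\sum_{t=0}^TH_t,\qquad \zeta(\eta)=\Big(\frac{\delta^2\eta^2}{16(T+1)H}\Big)^2.$$

Run all chains to their ends. The masses of the visited states have expected sum at most $T+1$. Let $\eta_0=\delta$ and $\eta_{k+1}=\zeta(\eta_k)$. Among the first $\lceil(T+1)/\delta\rceil$ intervals $(\eta_{k+1},\eta_k)$, there is one whose states contribute at most $\delta$ to this expected sum. Find it by forward recursion and call it $(\zeta,\eta)$.

A state is *small* if $0<w\le\zeta$ and *large* if $w\ge\eta$. Put $\omega=w$ on small states and $\omega=1$ on large states.

Define the *type* of such a state $s$ backward in its stage $t$. The type records $t$, whether $s$ is small, and whether it is terminal. It also records the following numbers, rounded down to multiples of $\gamma/H_{t+1}$:
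$$\frac{d(s)}{\omega(s)},\qquad \frac{R(x,s)}{\omega(s)}\ \ (x\in\mathcal X),\qquad \frac1{\omega(s)}\sum_{s'\text{ of type }b}P(s,s')\omega(s')\ \ (b\text{ a type of stage }t+1).$$
All these numbers lie in $[0,2/\eta]$. Hence stage $t$ has at most $H_t$ types.

For a type $a$ that occurs, denote the rounded numbers by $d_a$, $R_a(x)$, and $F_{ab}$. For small $a$, put $\lambda_a=\sum_{b\text{ large}}F_{ab}$. Since $w$ is excessive,
$$\sum_{b\text{ small}}F_{ab}+\eta\lambda_a\le1.\tag{4}$$

In the *rounded problem*, a state $s$ of type $a$ has move cost $d_a\omega(s)$ and terminal costs $R_a(x)\omega(s)$. Its transition probabilities into each type $b$ are scaled down so that the following hold exactly.

- **(R1)** If $a$ and $b$ are large, the probability of entering $b$ is $F_{ab}$.
- **(R2)** If $a$ and $b$ are small, the expected mass entering $b$ is $F_{ab}w(s)$.
- **(R3)** If $a$ is small and $b$ is large, the probability of entering $b$ is $(1-e^{-\lambda_aw(s)})F_{ab}/\lambda_a$, or zero if $\lambda_a=0$.

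All remaining probability is diverted to the null state. Initial states that are neither small nor large are also replaced by the null state.

**Lemma 4 (Rounding).** *Rounding does not increase the optimal value. A policy for the rounded problem transfers back with an additional expected cost of at most $6\delta$.*

*Proof.* For the first claim, draw the undiverted state of each diverted customer from its conditional law and simulate from there. Every cost is then at most its unrounded counterpart.

For the second, toss the diversion coins and never again move a diverted customer. Its terminal cost is at most its mass when diverted. Diversions into states with mass in $(\zeta,\eta)$ cost at most $\delta$ in total. At a small or large state $s$, the other expected losses are at most:

- $2\gamma\omega(s)$ from rounding costs;
- $\gamma\omega(s)/\delta$ from rounding transitions;
- $(\lambda_aw(s))^2/\delta\le\zeta w(s)/(\delta\eta^2)$ from the exponential in (R3), if $s$ is small;
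- $\zeta\le\zeta w(s)/\eta$ from transitions to small states, if $s$ is large.

Since $\omega\le w/\eta$ and $\zeta\le\gamma\eta$, these sum to at most $5\delta w(s)/(T+1)$. Summing over visited states gives at most $5\delta$. ∎

Let $W_a$ be the total initial mass of small type $a$. The *kernel* is the following problem with one state per type. It has the same initial large customers as the rounded problem, and $\lfloor W_a/\zeta\rfloor$ initial customers of each small type $a$. Every small state has mass exactly $\zeta$. Costs are defined as in the rounded problem, and transitions obey (R1)–(R3). By (4), these are valid probabilities. The kernel has at most $1/\zeta$ customers.

**Lemma 5 (Mutual Simulation).** *Let $\mathcal A$ and $\mathcal B$ be the rounded problem and the kernel, in either order. Every policy $\pi$ for $\mathcal A$ yields a policy for $\mathcal B$ with an additional expected cost of at most $\delta$.*

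*Proof.* **Construction.** For each small type $a$, take an independent Poisson process of rate $\lambda_a$ on a half-line. Label each point with a large type $b$ with probability $F_{ab}/\lambda_a$. Attach an independent trajectory of the chain (R1) to each point and to each initial large customer.

Either problem can be driven by these objects. Keep a pointer on each half-line. Moving a small customer of type $a$ and mass $w$ advances pointer $a$ by $w$. If the pointer passes any points, the customer becomes large and is identified with the first of them. Otherwise, draw its next state independently, conditional on not becoming large. By (R3), this gives the correct law.

Drive both problems by the same objects, with pointers $y_a$ for $\mathcal A$ and $y'_a$ for $\mathcal B$.

- When $\pi$ is about to advance $y_a$ to $y$, first move customers of type $a$ in $\mathcal B$ until $y'_a\ge y$. If they run out, set $y'_a=y$. Let $\sigma_a$ be the total length skipped in this way.
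- When $\pi$ moves a large customer, also move its *twin* in $\mathcal B$, meaning the customer with the same trajectory, if there is one.
- When $\pi$ stops, choose the same alternative.

Between moves of $\pi$ we have $0\le y'_a-y_a\le\zeta$.

Before any move in $\mathcal B$, the construction has inspected nothing beyond the pointers $y'_a$ and no future part of a trajectory. The outcome therefore has the correct law given everything inspected. The auxiliary variables can be drawn from their conditional laws given the real outcomes, so this defines a randomized policy for $\mathcal B$.

**Large customers.** Twins have equal costs. A large customer of $\mathcal B$ with no twin is never moved and costs at most $1/\delta$. Its point either lies in a final interval $(y_a,y_a+\zeta]$, or was passed in a move of $\mathcal A$ without being the first point of that move.

A move of mass $w$ passes at most $(\lambda_aw)^2\le\zeta w/\eta^2$ such extra points in expectation. The expected total small mass moved is at most $T$. The expected additional cost is thus at most $(H+T)\zeta/(\delta\eta^2)$.

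**Small customers.** Problem $\mathcal B$ moves mass $y'_a-\sigma_a\le y_a+\zeta$ of type $a$. Since $d_a\le2$, the additional sampling cost is at most $2H\zeta$.

Let $A_a$ and $A'_a$ be the total mass that has entered small type $a$ in the two problems, including the initial masses $A_a^0$ and $A_a'^0$. The initial masses differ by at most $\zeta$. By (R2),
$$A_a=A_a^0+\sum_bF_{ba}y_b+M_a,\qquad A'_a=A_a'^0+\sum_bF_{ba}(y'_b-\sigma_b)+M'_a,$$
where $b$ ranges over the small types of the preceding stage. Each of $M_a,M'_a$ is a martingale along the moves of its own problem.

The conditional variance of an increment is at most $\zeta$ times the conditional expected inflow. The total expected inflow is at most $1$ by (4). Doob's inequality gives
$$\mathbb E\sup|M_a|+\mathbb E\sup|M'_a|\le4\sqrt\zeta.$$

Let $\Delta_a$ be the largest value of $|A_a-A'_a|$ between moves of $\pi$. Moves out of type $a$ change neither $A_a$ nor $A'_a$. Just after a skip, $y'_a-\sigma_a=A'_a$ and $y'_a\le A_a$. Hence $\sigma_a\le\Delta_a$, and so
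$$\Delta_a\le\zeta+\sum_bF_{ba}(\zeta+\Delta_b)+\sup|M_a|+\sup|M'_a|.$$
Sum over the types of one stage and use (4). By induction on the stage, each such sum has expectation at most $6H\sqrt\zeta$.

The final mass of type $a$ in $\mathcal B$ is $A'_a-y'_a+\sigma_a\le(A_a-y_a)+2\Delta_a$, and $A_a-y_a$ is the final mass in $\mathcal A$. Since $R_a(x)\le1$, the additional terminal cost is at most $12(T+1)H\sqrt\zeta$ in expectation.

The three errors total at most $16(T+1)H\sqrt\zeta/(\delta\eta^2)=\delta$. ∎

*Proof of Theorem 3.* Solve the kernel exactly by dynamic programming on at most $(H+1)^{1/\zeta}$ states. This number is bounded in terms of $\delta$ and $|\mathcal X|$. By Lemmas 2–5, the kernel's value is at most $V+4\delta$. Transferring its policy back through Lemmas 5, 4, 3, and 2 adds at most $\delta+6\delta+\delta$. The transfers require only polynomially many moves, coin tosses, and draws of exponential or truncated exponential variables. ∎

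## 5. Solution Algorithm for Doubling Metrics

We now work in the setting of Theorem 1. Fix $\varepsilon\le1/8$ and let $K=\varepsilon^{-2}$. The constants $C_1,\dots,C_4\ge1$ depend only on $\varepsilon$ and $\kappa$. We use the standard packing bound: for $r\ge t$, a $t$-separated subset of a ball of radius $r$ has at most $O(r/t)^\kappa$ points.

The plan is to split the instance into regions that can learn independently, and to reduce each region to boundedly many alternatives.

### 5.1 Single-Customer Values and Anchors

Define two functions of customer $j$'s state:
$$\psi_j(r)=\mathcal T\min\Big\{m\,\ell_j(r),\ \min_{i\in\mathcal I}\big[u_i+m\,\ell_j(c_{ij})\big]\Big\},\qquad \chi_j(r,a)=\mathcal T\min\{m\,\ell_j(r),\,a\}.$$
Thus $\psi_j(r)$ is the optimal cost of a customer who has a free facility at distance $r$, learns alone, and may open one more site at its own expense. A superscript $0$ denotes evaluation at $s_j^0$.

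By Lemma 1, both functions are excessive and nondecreasing in $r$. Multiplying $r$ or $a$ by $\alpha\ge1$ multiplies them by at most $\alpha$. In particular, $\chi_j(r,a)/a$ is nonincreasing in $a$. Comparing terminal costs and applying Lemma 1(iii) gives, in every state,
$$\psi_j(r)\le u_i+\psi_j(c_{ij}),\tag{5}$$
$$\psi_j(r)\le m\,\ell_j(c_{ij})+\chi_j(r,a)\quad\text{if }u_i\le a,\tag{6}$$
$$\chi_j(r,a)\le\psi_j(r)\quad\text{if every site in }B(j,r)\text{ costs at least }a.\tag{7}$$

For $v\in\mathcal I\cup\mathcal J$, let $U(v,r)$ be the least opening cost in $B(v,2r)$. Call $(v,r)$ *saturated* if that ball contains a site and
$$\sum_{j\in B(v,r)}\chi_j^0(r,U(v,r))\ge K\,U(v,r).$$
If $(v,r)$ is saturated, so is $(v',r')$ for every $r'\ge r+c(v,v')$.

Let $\bar c=\max_jc_{0j}$ and $\mathcal R=\{\bar c\,2^{-k}:k=0,1,\dots\}$. The *radius* $\rho_v$ is the least $r\in\mathcal R$ for which $(v,r)$ is saturated, or $\bar c$ if there is none. Saturation requires $r\sum_jm(s_j^0)\ge K\min_iu_i$, so only polynomially many values need testing. The monotonicity just noted gives
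$$\rho_{v'}\le2(\rho_v+c(v,v')).\tag{8}$$
By the minimality of $\rho_v$,
$$\sum_{j\in B(v,r)}\chi_j^0(r,a)\le Ka\qquad\text{if }r\in\mathcal R,\ r<\rho_v,\ U(v,r)\le a<\infty.\tag{9}$$

Scan the points with $\rho_v<\bar c$ in nondecreasing order of radius. Make $v$ an *anchor* unless an earlier anchor lies within $6\rho_v$. Then distinct anchors $z,z'$ are more than $6\max\{\rho_z,\rho_{z'}\}$ apart. Moreover, for every anchor $z$,
$$\rho_v\ge\rho_z\quad\text{for all }v\in B(z,2\rho_z).\tag{10}$$
Otherwise $\rho_v\le\rho_z/2$, and an anchor of radius at most $\rho_v$ would lie within $5\rho_z$ of $z$.

Call $B(z,2\rho_z)$ the *anchor ball* of $z$, and put $U_z=U(z,\rho_z)$. For each customer, define
$$r_j=\min\Big\{\bar c,\ \min_{z\text{ anchor}}\big[c(j,z)+2\rho_z\big]\Big\}.$$
If $S$ meets every anchor ball, then $\ell_j(c(j,S))\le\ell_j(r_j)$. The scanning rule also gives
$$r_j\le c(j,v)+8\rho_v\quad\text{for every point }v.\tag{11}$$

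Let $S^*$ be the random set opened by an optimal policy for (1).

**Proposition 2 (Mass and Anchor Bounds).** *We have*
$$\sum_j\psi_j^0(r_j)+\sum_zU_z\le360K\,\mathrm{OPT},\qquad \sum_zU_z\,\mathbb P\big(c(z,S^*)>2\rho_z\big)\le41\varepsilon\,\mathrm{OPT}.$$

### 5.2 Regional Problems

Call $v'$ a *neighbor* of $v$ if $c(v,v')\le8\rho_v$ and $\rho_{v'}\ge\varepsilon\rho_v$. Given a partition of the points into *regions*, call $v$ *cut* if one of its neighbors lies in another region. For a region $g$, let $\rho_g=\min_{v\in g}\rho_v$.

**Lemma 6 (Random Partition).** *One can draw in polynomial time a partition of $\mathcal I\cup\mathcal J$ in which each point is cut with probability at most $\varepsilon^3$, and all radii and distances within a region $g$ are at most $C_1\rho_g$.*

Let $C_2$ bound the size of any $\varepsilon\rho_g$-separated subset of a region, and set $\delta=\varepsilon^5/(C_1C_2)$.

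The *regional problem* of $g$ is a learning problem whose alternatives are the sets $S$ of sites in $g$. Its members are the customers of $g$ and one artificial single-state customer for each anchor of $g$. Their terminal costs and masses are
$$R(S,\cdot)=\psi_j\big(\min\{c(j,S),r_j\}\big),\quad w=\psi_j(r_j)\qquad\text{for customer }j,$$
$$R(S,\cdot)=U_z\mathbf 1\{c(z,S)>2\rho_z\},\quad w=U_z\qquad\text{for anchor }z.$$
Let $W_g$ be the total initial mass. Opening costs are raised to $\tilde u_i=\max\{u_i,\delta W_g\}$, and $V_g$ denotes the optimal value. Regions with $W_g=0$ have value zero and can be ignored.

**Proposition 3 (Decomposition).** *Over the random partition, $\mathbb E\sum_gV_g\le(1+O(\varepsilon))\,\mathrm{OPT}$.*

**Proposition 4 (Solving a Region).** *Each regional problem has a policy with expected cost at most $(1+2\varepsilon)V_g+O(\delta)W_g$ and running time $f(\varepsilon,\kappa)\,\mathrm{poly}(N)$.*

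### 5.3 The Algorithm

> **Algorithm 1 (Regional Learning)**
>
> 1. Compute the radii and anchors, and draw the partition of Lemma 6.
> 2. In each region $g$, run the policy of Proposition 4. Select the set $S_g$ that it returns.
> 3. Select a cheapest site in every anchor ball missed by $\bigcup_gS_g$.
> 4. For each customer $j$, with region $g$, continue sampling by the stopping rule that attains $\psi_j(\min\{c(j,S_g),r_j\})$. Select the additional site that this rule calls for, if any.
> 5. Open all selected sites.

*Proof of Theorem 1.* The anchors' terminal costs in the regional problems pay for Step 3. After that step every anchor ball is met, so customer $j$ has unit service cost at most $\ell_j(\min\{c(j,S_g),r_j\})$. Its regional terminal cost therefore covers, in expectation, its sampling and opening costs in Step 4 and its final service cost.

Since $\tilde u\ge u$, the expected cost of Algorithm 1 is at most the sum of the regional costs. By Propositions 2–4, this is at most
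$$(1+2\varepsilon)(1+O(\varepsilon))\mathrm{OPT}+O(\delta K)\,\mathrm{OPT}=(1+O(\varepsilon))\mathrm{OPT}.$$
There are at most $|\mathcal I|+|\mathcal J|$ regions. Rescaling $\varepsilon$ completes the proof. ∎

## 6. Conclusion and Future Research

For independent customers with finite-state sampling processes, uncapacitated facility location in doubling metrics retains an approximation scheme when demand must be learned at a price. Coordination among customers is necessary, but it can be confined to regions, and each region behaves approximately like a problem of bounded size.

Several questions remain. The first is whether the tower-type constant can be avoided. The second is whether a multiplicative guarantee survives capacity allotments or a hard cardinality constraint when the number of sites grows. Finally, our proofs use independence and a single signal sequence per customer. Correlated demands and a choice among several experiments would require new arguments.

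# Electronic Companion

In Sections EC.1 and EC.2, we run an optimal policy for (1). Functions of a state are evaluated at the final state unless they carry the superscript $0$. Let $G_j=m(s_j)\ell_j(c(j,S^*))$, so that
$$\mathrm{OPT}=\mathbb E\Big[u(S^*)+\sum_j(L_j+G_j)\Big].$$

## EC.1 Proof of Proposition 2

**Customer masses.** Let $X_j=\psi_j(\rho_j/4)$. We first prove
$$\sum_jX_j^0\le10K\,\mathrm{OPT}.\tag{EC.1}$$

If $c(j,S^*)\ge\rho_j/4$, then $X_j\le G_j$. Otherwise, attach $j$ to a nearest site $i\in S^*$ and put $Y_j=(X_j-G_j)^+$. By (6),
$$Y_j\le\chi_j(\rho_j/4,u_i)\le u_i.$$
Let $\Sigma_i$ be the sum of the $Y_j$ attached to $i$. We claim that
$$\Sigma_i\le(4K+1)u_i+\frac1{2K}\sum_{\{j,j'\}}\frac{Y_jY_{j'}}{u_i},$$
where the sum is over unordered pairs attached to $i$. This is trivial if $\Sigma_i\le(4K+1)u_i$, and it follows from (2) otherwise.

Label each pair so that $\rho_{j'}\le\rho_j$. Then $j'\in B(j,\rho_j/2)$, and the deterministic number $a_j=U(j,\rho_j/2)$ is at most $u_i$. Therefore
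$$\frac{Y_jY_{j'}}{u_i}\le X_j\,\frac{\chi_{j'}(\rho_j/2,a_j)}{a_j}.$$
The right side is a product of excessive functions and does not involve $i$. By Lemma 1(i) and (9), the expected sum over all sites and pairs is at most
$$\sum_{j:\,a_j<\infty}X_j^0\sum_{j'\in B(j,\rho_j/2)}\frac{\chi^0_{j'}(\rho_j/2,a_j)}{a_j}\le K\sum_jX_j^0.$$
Lemma 1(ii) now gives
$$\sum_jX_j^0\le\mathbb E\sum_j(L_j+X_j)\le(4K+1)\mathrm{OPT}+\tfrac12\sum_jX_j^0,$$
which proves (EC.1). Since $r_j\le8\rho_j$ by (11), we obtain $\sum_j\psi_j^0(r_j)\le320K\,\mathrm{OPT}$.

**Anchor masses.** Let $z$ be an anchor and $j\in B(z,\rho_z)$. Every site in $B(j,\rho_z)$ costs at least $U_z$. By (7) and (10),
$$\chi_j^0(\rho_z,U_z)\le\psi_j^0(\rho_z)\le4X_j^0.$$
The balls $B(z,\rho_z)$ are disjoint, and each $(z,\rho_z)$ is saturated. Hence $K\sum_zU_z\le4\sum_jX_j^0$, so $\sum_zU_z\le40\,\mathrm{OPT}$. This proves the first claim.

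**Missed anchor balls.** For an anchor $z$, consider
$$\Pi=\prod_{j\in B(z,\rho_z)}\Big(1-\varepsilon\,\frac{\chi_j(\rho_z,U_z)}{U_z}\Big).$$
All factors lie in $[0,1]$, and saturation gives $\Pi^0\le e^{-\varepsilon K}\le\varepsilon$. Since $\chi_j\le d+P\chi_j$, a move of cost $d$ on one of these customers raises $\Pi$ by at most $\varepsilon d/U_z$ in expectation. Thus
$$\mathbb E\,\Pi\le\varepsilon+\frac{\varepsilon}{U_z}\,\mathbb E\sum_{j\in B(z,\rho_z)}L_j.$$

If $S^*$ misses the anchor ball, each of these customers has $c(j,S^*)>\rho_z$, so $\chi_j(\rho_z,U_z)\le G_j$. In that event, $1\le\Pi+\varepsilon\sum_{j\in B(z,\rho_z)}G_j/U_z$. Consequently,
$$U_z\,\mathbb P\big(c(z,S^*)>2\rho_z\big)\le\varepsilon U_z+\varepsilon\,\mathbb E\sum_{j\in B(z,\rho_z)}(L_j+G_j).$$
Summing over the anchors gives at most $41\varepsilon\,\mathrm{OPT}$. ∎

## EC.2 Proofs for the Decomposition

*Proof of Lemma 6.* By (8), the neighbors of $v$ have radii in $[\varepsilon\rho_v,18\rho_v]$. Divide $\mathcal R$ into bands of $k=\lceil2\varepsilon^{-3}\log_2(18/\varepsilon)\rceil$ consecutive values, with a uniformly random offset. The probability that this interval meets more than one band is at most $\varepsilon^3/2$.

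Consider the points whose radii lie in a band with largest value $r$. For a constant $\Gamma\ge8$, take an ordered maximal $\Gamma r$-separated subset of them. Draw $t$ uniformly from $[\Gamma r,2\Gamma r]$, and assign each point to the first member of the subset within distance $t$. The resulting groups are the regions.

A point $v$ is separated from a neighbor in its band only if $|t-c(v,v')|\le8r$ for some member $v'$. Only the $O(1)^\kappa$ members within $3\Gamma r$ of $v$ can qualify, each with probability at most $16/\Gamma$. Choose $\Gamma$ so that the total is at most $\varepsilon^3/2$. Then $C_1=4\Gamma2^k$ suffices. ∎

*Proof of Proposition 3.* Fix the partition. Call a site of $g$ *cheap* if $u_i<\delta W_g$. Let $N_g$ be a maximal $\varepsilon\rho_g$-separated set of cheap sites. Both $|N_g|$ and the number of anchors in $g$ are at most $C_2$.

In the regional problem, run the optimal policy for (1), simulating the customers outside $g$. Choose the set $S_g$ consisting of $N_g$ and the sites of $S^*\cap g$ that are not cheap. To add the expected costs, we may couple all regions to one run of the optimal policy, independent of the partition. Sampling costs then add up to $\sum_jL_j$, and
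$$\tilde u(S_g)\le u(S^*\cap g)+C_2\delta W_g.$$

Each cut customer or anchor pays at most its final mass. By Lemmas 1 and 6 and Proposition 2, these payments total at most $360\varepsilon\,\mathrm{OPT}$ in expectation, including the expectation over the partition. Anchors whose balls are missed by $S^*$ contribute at most $41\varepsilon\,\mathrm{OPT}$.

For any other anchor $z\in g$, some $i\in S^*$ lies in its ball. By (10), $i$ is a neighbor of $z$, so $i\in g$. Either $i\in S_g$ and the anchor pays nothing, or $U_z\le u_i<\delta W_g$. These anchors pay at most $C_2\delta W_g$ together.

Now let $j\in g$ be an uncut customer. If $c(j,S^*)>8\rho_j$, then $r_j\le c(j,S^*)$, and $j$ pays at most $G_j$. Otherwise, let $i$ be its nearest site in $S^*$.

If $\rho_i<\varepsilon\rho_j$, then (8) gives $c_{ij}\ge\rho_j/4$. By (11), $r_j\le(1+32\varepsilon)c_{ij}$, so $j$ pays at most $(1+32\varepsilon)G_j$.

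If $\rho_i\ge\varepsilon\rho_j$, then $i$ is a neighbor of $j$ and lies in $g$. There are three cases.

1. The site $i$ is not cheap. Then $i\in S_g$, and $j$ pays at most $G_j$.
2. The site $i$ is cheap and $c_{ij}>\rho_g/4$. Some site of $N_g$ lies within $(1+4\varepsilon)c_{ij}$ of $j$, so $j$ pays at most $(1+4\varepsilon)G_j$.
3. The site $i$ is cheap and $c_{ij}\le\rho_g/4$. Then $j\in B(i',\rho_g/2)$ for some $i'\in N_g$. By (6) and $r_j\le8C_1\rho_g$, customer $j$ pays at most
$$G_j+16C_1\,\chi_j(\rho_g/2,\delta W_g).$$

Apply Lemma 1(i), and (9) at each $i'\in N_g$. The extra terms in the third case have expected sum at most $16C_1C_2K\delta W_g$. Altogether,
$$\mathbb E\sum_gV_g\le(1+433\varepsilon)\mathrm{OPT}+18C_1C_2K\delta\cdot360K\,\mathrm{OPT}.$$
Since $C_1C_2K^2\delta=\varepsilon$, the claim follows. ∎

## EC.3 Proof of Proposition 4

Fix a region and write $W=W_g$. The difficulty is that a customer whose demand turns out to be high may need a site at a very precise location. We group sites into classes and choose the site within each class after sampling has ended.

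**Step 1: Remove expensive sites.** We show that deleting all sites with $\tilde u_i>W/\delta$ raises the value by at most $\delta W$.

Whenever an optimal regional policy chooses a set $S$ containing such a site, choose $\emptyset$ instead. The terminal cost becomes $\Sigma=\sum_vw_v$, the total final mass of the customers and anchors. If $\Sigma\le W/\delta$, nothing is lost.

In any case, the terminal cost of $S$ is at least $\max_vw_v$. For customers this follows from (5), and for anchors from the definition of $U_z$. Hence, by (2), the loss is at most
$$\mathbf 1\{\Sigma>W/\delta\}\big(\Sigma-\max_vw_v\big)\le\frac\delta W\sum_{v\ne v'}w_vw_{v'}.$$
Its expectation is at most $\delta W$ by Lemma 1(i).

All remaining sites now have $\tilde u_i\in[\delta W,W/\delta]$. If none remains, there is only one alternative and Theorem 3 applies directly. Otherwise, pass to the staged problem of Lemma 2, whose value is at most $V_g+3\delta W$. Let $\mathcal P_j$ be the random set of at most $T+1$ states on customer $j$'s complete staged trajectory. These sets are independent across customers.

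**Step 2: Measure sensitivity to location.** Write $\hat\psi_j(r,s)$ for $\psi_j(\min\{r,r_j\})$ evaluated at $s$. For a nonempty set $\mathcal C$ of sites, let $c^-$ and $c^+$ be the least and greatest distances from $j$ to its members. Define
$$e_j(\mathcal C,s)=\big[\hat\psi_j(c^+,s)-\hat\psi_j((1+\varepsilon)c^-,s)\big]^+,\qquad Z_j(\mathcal C)=\sum_{s\in\mathcal P_j}e_j(\mathcal C,s).$$

Build a net tree on the sites. Starting at a sufficiently fine level, let the net of level $l$ be a maximal $2^{l-2}$-separated subset of the net below. Link each point of the lower net to a nearest point of the upper net. The sites descending from a node of level $l$ form a *cube* of diameter at most $2^l$. Each cube has at most $O(1)^\kappa$ children. We identify cubes with nodes, and we extend the tree above and below all levels used next, with a single root.

Let $b_0<b_1<\cdots$ be the distinct distances from $j$ to the sites. For $k\ge1$, put
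$$\nu_{jk}=\mathbb E\sum_{s\in\mathcal P_j}\big[\hat\psi_j(b_k,s)-\hat\psi_j(b_{k-1},s)\big].$$
Then $\sum_{j,k}\nu_{jk}\le(T+1)W$. Place a *charge* $\nu_{jk}$ on every cube of level $\lfloor\log_2(\varepsilon b_k/2)\rfloor$ that meets $B(j,b_k)$. By the packing bound, the total charge is at most $M:=C_3(T+1)W$.

Say that a cube *splits* $\mathcal C$ if it meets $\mathcal C$ without containing it. We claim that
$$\sum_j\mathbb E\,Z_j(\mathcal C)\le\text{total charge of the cubes that split }\mathcal C.\tag{EC.2}$$
By telescoping, $\mathbb EZ_j(\mathcal C)$ is at most the sum of $\nu_{jk}$ over those $k$ with $(1+\varepsilon)c^-<b_k\le c^+$. For such $k$, consider the cube of the charged level that contains a site of $\mathcal C$ nearest to $j$. It received the charge $\nu_{jk}$. All its sites lie within $c^-+\varepsilon b_k/2<b_k$ of $j$, so it omits the farthest site of $\mathcal C$. This proves (EC.2).

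**Step 3: Form classes.** Fix $\theta>0$, to be chosen below. Process the tree from the leaves upward. The *territory* of a node consists of itself and all descendants reachable without entering a marked node. Mark the node if its territory has charge greater than $\theta W$. Finally, mark the root. At most $1+M/(\theta W)$ nodes are marked.

For each site, take the lowest marked cube containing it, and then the child of that cube containing it. Sites with the same child form a *cell*. This child is unmarked, so its territory has charge at most $\theta W$.

Any cube that splits a subset of the cell belongs to that territory. Indeed, it must be a descendant of the child, and it cannot lie under or at a marked descendant, because it meets the cell. The territories belonging to different cells are disjoint.

Divide each cell into *classes* according to $\lfloor\log_{1+\varepsilon}\tilde u_i\rfloor$ and the set of the region's anchor balls that contain $i$. Each cell has at most $C_4$ classes, where $C_4$ does not depend on $\theta$. Put
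$$Z=\sum_{\text{classes }\mathcal C}\ \sum_{j\ne j'}Z_j(\mathcal C)Z_{j'}(\mathcal C).$$
Independence and (EC.2) give $\mathbb EZ\le C_4\theta WM$. With $\theta=\varepsilon\delta^2/(C_3C_4(T+1))$, we obtain
$$\mathbb EZ\le\varepsilon\delta^2W^2.\tag{EC.3}$$
The number of classes is bounded in terms of $\varepsilon$ and $\kappa$.

**Step 4: Solve a relaxation.** Consider the learning problem whose alternatives are sets $x$ of classes. A class costs the least $\tilde u_i$ among its sites. Customers and anchors pay as if every site in every chosen class were open.

This is a relaxation of the staged regional problem, and it has boundedly many alternatives. Theorem 3 gives a policy for it with expected cost at most $V_g+15\delta W$.

**Step 5: Choose the sites.** Run that policy, and let it stop with alternative $x$. In each class $\mathcal C\in x$, select a site nearest to the customer with the largest $e_j(\mathcal C,s_j)$. If the region has no real customers, select any site.

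Opening costs rise by a factor of at most $1+\varepsilon$, and anchor costs are unchanged. If $x\neq\emptyset$, assign each customer to a chosen class that contains its nearest site in the relaxation. The customer pays at most $1+\varepsilon$ times its relaxed cost, plus $e_j(\mathcal C,s_j)$. The customer for whom the site was selected does not pay the extra term.

The extra cost for $\mathcal C$ is therefore at most
$$e_{\mathcal C}=\sum_je_j(\mathcal C,s_j)-\max_je_j(\mathcal C,s_j).$$
Since $s_j\in\mathcal P_j$, inequality (2) gives $\sum_{\mathcal C}e_{\mathcal C}^2\le Z$. Moreover,
$$e_{\mathcal C}\le\varepsilon\delta W+\frac{e_{\mathcal C}^2}{\varepsilon\delta W},$$
and $\varepsilon\delta W$ is at most $\varepsilon$ times the cost of the class.

The realized cost is thus at most $1+2\varepsilon$ times the relaxed cost, plus $Z/(\varepsilon\delta W)$. By (EC.3), its expectation is at most
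$$(1+2\varepsilon)(V_g+15\delta W)+\delta W.\qquad∎$$
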